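# The Communication Complexity of Federated Learning with Non-Smooth Weakly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many communication rounds federated learning needs when the local losses are non-smooth and weakly convex. Each of $n$ clients holds a $G$-Lipschitz, $\rho$-weakly convex loss, the initial optimality gap is at most $\Delta$, and the server contacts $S$ clients per round. Existing guarantees for reaching an $\epsilon$-stationary point require $O(\epsilon^{-4})$ rounds, regardless of $S$. We show that, in high dimension, for $\rho\Delta\le G^2$ and small $\epsilon$, the optimal number of rounds is
$$\Theta\left(\frac{\rho\Delta G}{\epsilon^3}\Big(1+\frac{\min\{\sqrt n,\,G/\epsilon\}}{S}\Big)\right).$$
A single-loop smoothing method attains this bound. The lower bound needs no oracle or linear-span assumption. It holds for every randomized protocol, even if clients know their losses completely, have unlimited computing power, and send messages whose length is exponential in the dimension.

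## I. Introduction

Federated learning fits a common model to data held by many clients, such as hospitals, sensors or mobile devices [1]. Local computation is usually cheap, while each exchange with the server is slow and involves only some of the clients. The number of rounds is therefore a central measure of cost. Many useful losses are also neither smooth nor convex. Quantile regression with a folded concave penalty is one example [2], and hinge-loss classification with such a penalty is another. These losses are *weakly convex*: adding a quadratic makes them convex.

For convex losses, Arjevani and Shamir [3] and Scaman et al. [4] established round lower bounds, and Woodworth and Srebro [5] determined the number of proximal queries needed to minimize a finite sum. For smooth non-convex losses, splitting and variance reduction give efficient federated methods [6], [7]. Accelerated rates and lower bounds are also known for smooth, weakly convex finite sums [8], [9].

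Less is known when smoothness and convexity both fail. Davis and Drusvyatskiy [10] proved that stochastic sub-gradient and proximal point methods reach an $\epsilon$-stationary point in $O(\rho\Delta G^2\epsilon^{-4})$ steps. The same exponent was obtained over networks [11] and for FedProx [12], whose bound does not improve when more clients participate. Mini-batch speedups are available if a subproblem involving the whole batch can be solved [13], but in a federation this itself requires communication. Smoothing gives the exponent three for centralized composite problems [14], [15]. To our knowledge, $O(\epsilon^{-4})$ remains the best stated guarantee for the general federated problem, and the optimal dependence on $\epsilon$, $n$ and $S$ has been open.

There is a further difficulty in proving optimality. The multi-round and query lower bounds in [3]–[5], [7], [9] restrict how an algorithm may use a local loss. A client that owns its data can instead inspect the entire loss and transmit any summary of it. Bounds without such restrictions exist for the total number of bits in convex optimization [16] and in local search [17], but they do not give the round complexity considered here.

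This work resolves both questions. Its contributions are:

- A single-loop smoothing method that needs $O(\epsilon^{-3})$ rounds once $S\ge\min\{\sqrt n,G/\epsilon\}$, with a linear speedup in $S$ up to that point.
- A lower bound that matches it up to an absolute constant and applies to arbitrary communication protocols.
- As a consequence, the rate $\epsilon^{-4}$ of [10], [12] is optimal when $n\ge G^2/\epsilon^2$ and $S$ is bounded, whatever computation the clients perform.

Section II gives the model. Section III describes the method, and Section IV proves its convergence. Section V proves the lower bound, and Section VI concludes.

***Mathematical Notations:*** The norm $\|\cdot\|$ is Euclidean, $(t)_+=\max\{t,0\}$, and logarithms are in base two. The letters $C$, $c_0$ and $c_1$ denote positive absolute constants, and $C$ may change between occurrences. If $f+\frac\rho2\|\cdot\|^2$ is convex, then $f$ is $\rho$-weakly convex and $\partial f(x)=\partial(f+\frac\rho2\|\cdot\|^2)(x)-\rho x$.

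## II. Preliminaries

### A. Federated Weakly Convex Framework

Client $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and the objective is
$$F(x)=\frac1n\sum_{i=1}^n f_i(x).$$
An instance is *admissible* if every $f_i$ is $G$-Lipschitz and $\rho$-weakly convex, and $F(0)-\inf F\le\Delta$.

For a $\rho$-weakly convex $f$ and $0<\mu<1/\rho$, the Moreau envelope is
$$f^\mu(x)=\min_z\Big\{f(z)+\frac1{2\mu}\|z-x\|^2\Big\}.$$
The minimizer $\hat x$ is unique, and $\nabla f^\mu(x)=(x-\hat x)/\mu\in\partial f(\hat x)$ [10]. As in [10]–[12], we call $x$ *$\epsilon$-stationary* if $\|\nabla F^{1/(2\rho)}(x)\|\le\epsilon$. The corresponding minimizer then satisfies
$$\|x-\hat x\|\le\frac{\epsilon}{2\rho},\qquad \operatorname{dist}(0,\partial F(\hat x))\le\epsilon.\tag{1}$$
Every point is $G$-stationary, so we assume $\epsilon\le G$.

### B. Communication Protocols

**Definition 1.** In each round of a *protocol*, the server selects at most $S$ clients and sends them the transcript of all earlier rounds. Each selected client returns $B$ bits, which may depend arbitrarily on its own loss and on that transcript. After $R$ rounds, the server outputs a point. All parties share unlimited randomness. The protocol *solves* the problem if, on every admissible instance, its output is $\epsilon$-stationary with probability at least $2/3$.

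This definition allows adaptive client selection, client memory and unlimited messages from the server.

### C. Smoothing Approximation

**Lemma 1.** Let $f$ be $G$-Lipschitz and $\rho$-weakly convex, and let $\mu\le1/(2\rho)$. Then
$$f-\tfrac12\mu G^2\le f^\mu\le f,\qquad \|\nabla f^\mu\|\le G.$$
Moreover, $f^\mu$ is $2\rho$-weakly convex and its gradient is $1/\mu$-Lipschitz.

*Proof.* The value bounds follow from $-Gt+t^2/(2\mu)\ge-\mu G^2/2$ and the choice $z=x$. The gradient is a sub-gradient of $f$, so its norm is at most $G$.

The function $f(z)+\|z-x\|^2/(2\mu)+\rho\|x\|^2$ is jointly convex, because $(1/\mu-\rho)(1/\mu+2\rho)\ge1/\mu^2$. Minimizing over $z$ proves weak convexity. Finally, $f^\mu-\|\cdot\|^2/(2\mu)$ is an infimum of affine functions and is therefore concave. These two curvature bounds give the Lipschitz constant. ∎

## III. Smoothing Method for Federated Weakly Convex Learning

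The method combines three known tools: smoothing each loss by its envelope [5], [15], the momentum of Katyusha [18], and random refreshes in place of inner loops [19]. Set
$$\mu=\frac{\epsilon^2}{2240\rho G^2},\qquad L=\frac1\mu+4\rho,\qquad \tau=\sqrt{\frac{2\rho}{L}},$$
$$b=\big\lceil4\min\{\sqrt n,1/\tau\}\big\rceil,\qquad p=\frac2b,\qquad K=\Big\lceil\frac{1280\rho\Delta}{\epsilon^2}\Big\rceil.$$
Then $\tau=\Theta(\epsilon/G)$ and $\tau,p\le1/2$. Write $h_i=f_i^\mu$ and $h=\frac1n\sum_i h_i$. Client $i$ evaluates $\nabla h_i$ by solving one local proximal problem.

The server keeps a center $c$ and three vectors $u,w,z$. If $n\le\tau^{-2}$, it also keeps $\psi_i=\nabla h_i(w)$ for every $i$, and polls all clients whenever $w$ is reset. If $n>\tau^{-2}$, it uses $\psi_i=0$.

A *step* draws independent uniform indices $i_1,\dots,i_b$ and computes
$$y=\tau z+pw+(1-\tau-p)u,\tag{2}$$
$$v=4\rho(y-c)+\frac1n\sum_{i=1}^n\psi_i+\frac1b\sum_{k=1}^b\big(\nabla h_{i_k}(y)-\psi_{i_k}\big).\tag{3}$$
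The vectors are then updated by
$$u^+=y-\frac vL,\qquad z^+=z-\frac{v}{\tau L},\qquad w^+=\begin{cases}u&\text{with probability }p,\\ w&\text{otherwise.}\end{cases}\tag{4}$$

> **Algorithm 1: Federated smoothing with random recentering**
>
> Initialize $c=u=w=z=0$.
>
> Repeat until $K$ centers have been recorded:
> - With probability $\tau/6$, record $c$ and then set $c,w,z$ equal to $u$.
> - Otherwise, perform one step by (2)–(4).
>
> Return a recorded center chosen uniformly at random.

A step takes at most $\lceil b/S\rceil$ rounds, and a poll takes $\lceil n/S\rceil$ rounds.

## IV. Convergence Proof

We first prove descent while the center is fixed, and then relate this descent to stationarity. For a center $c$, put
$$\Phi_i(x)=h_i(x)+2\rho\|x-c\|^2,\qquad \Phi=\frac1n\sum_i\Phi_i.$$
By Lemma 1, these functions are $L$-smooth and $2\rho$-strongly convex. Let $x^*$ minimize $\Phi$, write $\Phi^*=\Phi(x^*)$, and define $\Gamma(c)=h(c)-\Phi^*$.

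**Lemma 2 (Descent Property).** Let $\Psi=\Phi(u)+\Phi(w)-2\Phi^*+\rho\|z-x^*\|^2$. Conditionally on the current state, one step satisfies
$$\mathbb E\Psi^+\le\Psi-\tau(\Phi(u)-\Phi^*)+\tau\mu G^2.$$

*Proof.* Let $\ell$ be the linearization of $\Phi$ at $y$. We have $\mathbb Ev=\nabla\Phi(y)$. Write $\sigma^2=\mathbb E\|v-\nabla\Phi(y)\|^2$.

Suppose first that $n\le\tau^{-2}$. A convex $L$-smooth function satisfies [24, Thm. 2.1.5]
$$\|\nabla\Phi_i(w)-\nabla\Phi_i(y)\|^2\le2L\big(\Phi_i(w)-\Phi_i(y)-\langle\nabla\Phi_i(y),w-y\rangle\big).$$
Adding the common vector $4\rho(y-w)$ to each sampled term in (3) does not change the variance. Hence $\sigma^2/L\le p(\Phi(w)-\ell(w))$. If instead $n>\tau^{-2}$, then $\sigma^2/L\le G^2/(bL)\le\tau\mu G^2$. In both cases,
$$\sigma^2/L\le p(\Phi(w)-\ell(w))+\tau\mu G^2.\tag{5}$$

Smoothness and the identity $\rho=\tau^2L/2$ give
$$\mathbb E\Phi(u^+)\le\Phi(y)-\frac{\|\nabla\Phi(y)\|^2}{L}+\frac{\mathbb E\|v\|^2}{2L},$$
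$$\rho\,\mathbb E\|z^+-x^*\|^2-\rho\|z-x^*\|^2=\tau\langle\nabla\Phi(y),x^*-z\rangle+\frac{\mathbb E\|v\|^2}{2L}.$$
By (2), the right-hand sides sum to
$$\tau\ell(x^*)+p\ell(w)+(1-\tau-p)\ell(u)+\sigma^2/L.$$
Apply (5) and $\ell\le\Phi$, and add $\mathbb E\Phi(w^+)=p\Phi(u)+(1-p)\Phi(w)$. ∎

The next lemma converts the gap of the smoothed problem into stationarity for the original one.

**Lemma 3 (Gradient Bound Property).** For every $c$,
$$\|\nabla F^{1/(2\rho)}(c)\|^2\le32\rho\big(\Gamma(c)+\tfrac12\mu G^2\big).$$

*Proof.* The function $\Xi(x)=F(x)+\rho\|x-c\|^2$ is $\rho$-strongly convex. Let $\hat c$ be its minimizer, and put $t=\|c-\hat c\|$ and $\bar c=(c+\hat c)/2$. Strong convexity gives $\Xi(\hat c)\le F(c)-\rho t^2/2$, and then $\Xi(\bar c)\le F(c)-3\rho t^2/8$. Therefore
$$\Phi^*\le\Xi(\bar c)+\frac{\rho t^2}{4}\le h(c)+\frac{\mu G^2}{2}-\frac{\rho t^2}{8}.$$
The gradient in the statement has norm $2\rho t$. ∎

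**Theorem 1 (Convergence Rate).** For $\epsilon^2\le\rho\Delta$, the problem can be solved in
$$R=O\left(\frac{\rho\Delta G}{\epsilon^3}\Big(1+\frac{\min\{\sqrt n,G/\epsilon\}}S\Big)\right)\tag{6}$$
rounds, with $B=O\big(d\,(R\log(2G/\epsilon)+\log d)\big)$.

*Proof.* First assume that replies are exact. Immediately after recentering, strong convexity gives $\Psi_0\le3\Gamma(c)$. The number of steps before the next recentering equals $k$ with probability $\lambda(1-\lambda)^k$, where $\lambda=\tau/6$, independently of the steps themselves.

Multiply Lemma 2 by these weights and sum over $k$. Since $\Psi\ge0$ and the weights decrease, the next center $c'$ satisfies
$$\mathbb E\Phi(c')-\Phi^*\le\frac{\lambda}{\tau}\Psi_0+\mu G^2\le\frac{\Gamma(c)}2+\mu G^2.$$
Thus $\mathbb Eh(c')\le h(c)-\Gamma(c)/2+\mu G^2$. Sum this over the $K$ centers and use $h(0)-\inf h\le\Delta+\mu G^2/2$. By Lemma 3, the output $x$ satisfies
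$$\mathbb E\|\nabla F^{1/(2\rho)}(x)\|^2\le\frac{64\rho\Delta}{K}+112\rho\mu G^2\le\frac{\epsilon^2}{10}.$$

Each center uses at most $6/\tau$ steps and $1+6p/\tau$ polls in expectation. Polls occur only if $n\le\tau^{-2}$, in which case $pn\le\sqrt n$ and $n\le\sqrt n/\tau$. The expected number of rounds is therefore $O(K\tau^{-1}(1+b/S))$, which is (6). Stop the algorithm at ten times this bound. Two applications of Markov's inequality give success probability at least $4/5$.

It remains to round the replies. Suppose each reply has error at most $\eta$, and couple the run with the exact run using the same randomness. Let $E$ be the largest error in $c,u,w,z$. Equations (2)–(4) give
$$E^++\eta/L\le(4/\tau)(E+\eta/L).$$
With $\eta=\epsilon(\tau/4)^R$, the output moves by at most $\epsilon/L$. Since $\nabla F^{1/(2\rho)}$ is $2\rho$-Lipschitz, its norm changes by at most $\epsilon/4$. Replies have norm at most $G$, so the stated number of bits gives this precision. Running the method with $\epsilon/2$ completes the proof. ∎

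## V. Optimality Proof

We now show that no protocol improves on (6). We hide paths in large trees, prove that communication reveals them slowly, and build losses whose stationary points reveal most of them. Symbols local to Sections III and IV are reused.

The construction draws on several earlier ideas. Alternating the links of a chain between clients comes from [3], and using many pairs of clients comes from [5]. A chain with a separable non-convex reward appears in [20]. The hidden paths combine pointer chasing [21] with sparse random sets [22], and Step 1 of Lemma 5 is the density-restoring partition of [23].

### A. Hidden Paths

Fix integers $m\ge1$, $M\ge44$, $T\ge M^2$ and $N\ge8$. Take $m$ disjoint complete $N$-ary trees of depth $T$. A *table* $X$ consists of the following cells:

- Each non-leaf node $u$ has a pointer to one of its children, denoted $u^+$.
- Each non-root node $u$ has two marks $a_0(u),a_1(u)\in\{0,1\}$.

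The cells are divided among $2m+2$ *players*. For $e\in\{0,1\}$, *owner* $(j,e)$ holds the pointers of the nodes of tree $j$ whose depth has parity $e$. *Verifier* $e$ holds the marks $a_e$ in all trees. Under the reference law $\mathbb Q$, cells are independent, pointers are uniform, and each mark equals one with probability $q=N^{-2/3}$.

Let $\omega$ specify a root-to-leaf path $\omega_j^0,\dots,\omega_j^T$ in each tree. To each tree $j$ and depth $\ell\ge1$ we associate three *conditions*:
$$(\omega_j^{\ell-1})^+=\omega_j^\ell,\qquad a_0(\omega_j^\ell)=1,\qquad a_1(\omega_j^\ell)=1.$$
These $3mT$ conditions concern distinct cells, and the player holding each one does not depend on $\omega$.

For a set $J$ of condition indices, define $\mathbb P_J$ by drawing $\omega$ uniformly and then drawing $X$ from $\mathbb Q$ subject to the conditions in $J$. The hard distribution $\mathbb P$ imposes all conditions. Under $\mathbb P$ the pointers determine $\omega$, so
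$$\mathbb P(X)\le q^{-2mT}\mathbb Q(X)\le N^{2mT}\mathbb Q(X).\tag{7}$$

Verifier $e$ *accepts* a node if $a_e=1$ on that node and on all its non-root ancestors. A table is *clean* if the path nodes are the only nodes accepted by both verifiers. Otherwise, some off-path child of a path node has both marks equal to one. Hence
$$\mathbb P(\text{not clean})\le mTNq^2=mTN^{-1/3}.\tag{8}$$

We first show that the cells of a single player do not identify a path. Call $(J,j,\ell)$ *hidden from a player* if:

1. among the conditions of tree $j$ at depths at least $\ell$, the set $J$ contains exactly those held by that player; and
2. the player does not hold the pointer condition at depth $\ell$.

We also allow a player with no cells.

**Lemma 4 (Guessing Bound).** Suppose $(J,j,\ell)$ is hidden from some player. Let $\mathcal L(X)$ be any set with at most $\kappa$ nodes at each depth. Then
$$\mathbb P_J\big(\omega_j^\ell\in\mathcal L(X)\big)\le\sqrt{2\kappa/(Nq)}.$$

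*Proof.* Condition on the other paths and on $\omega_j^{\ell-1}$. Each condition in $J$ contributes one factor to the density with respect to $\mathbb Q$, namely its indicator divided by its probability.

For a child $v$ of $\omega_j^{\ell-1}$, let $A_v$ be the product of the factors in tree $j$ at depths at least $\ell$, averaged over all continuations through $v$. Let $A$ be the product of the remaining factors. Under $\mathbb Q$, the variable $A$ has mean one and is independent of $(A_v)_v$.

If the player is not a verifier, averaging from the leaves upward gives $A_v=1$. For a verifier, two independent continuations share at least $k$ nodes below $v$ with probability at most $N^{-k}$. Thus
$$\mathbb E_{\mathbb Q}A_v^2\le q^{-1}\sum_{k\ge0}(Nq)^{-k}\le2/q.$$
By Cauchy–Schwarz and Jensen's inequality, the required probability is
$$\frac1N\mathbb E_{\mathbb Q}\Big[A\sum_{v\in\mathcal L(X)}A_v\Big]\le\frac{\sqrt\kappa}{N}\Big(\sum_v\mathbb E_{\mathbb Q}A_v^2\Big)^{1/2}\le\sqrt{\frac{2\kappa}{Nq}}.\qquad∎$$

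Now attach each client to one player, and suppose its loss is determined by that player's cells. Let $t_j(r)$ count the rounds, among the first $r$, in which a client attached to an owner of tree $j$ is contacted.

**Lemma 5 (Slow Discovery Property).** Consider a deterministic protocol with $R\le mT$ rounds, after which the server names at most $s$ nodes. Suppose
$$\log N\ge C\big(mT+\log(nBs)\big).\tag{9}$$
With $\mathbb P$-probability at least $9/10$, no named node equals $\omega_j^\ell$ with $\ell>t_j(R)$.

*Proof.* In each round, regard the replies of all clients attached to one player as a single message. It has at most $2^{nB}$ values. There are at most $H=mT(2m+2)$ messages.

*Step 1: Refining the transcript.* For each player, we maintain a set $Y$ of possible inputs and a partial assignment $\alpha$ satisfied throughout $Y$. Cells assigned by $\alpha$ are called *fixed*. The invariant is
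$$\mathbb Q(\beta\mid Y)\le2^{|\beta|}\mathbb Q(\beta)\tag{10}$$
for every assignment $\beta$ of unfixed cells, where $|\beta|$ is the number of cells assigned. Initially, $Y$ contains all inputs and $\alpha$ is empty.

When the player speaks, split $Y$ into classes according to its message. Partition each class as follows. Let $Y'$ be the part of the class that remains. Choose an assignment $\beta$ of unfixed cells that is maximal under inclusion subject to
$$\mathbb Q(\beta\mid Y')\ge2^{|\beta|}\mathbb Q(\beta).$$
The empty assignment qualifies, so such a $\beta$ exists. Remove the piece $Y'\cap\beta$, give it the assignment $\alpha\cup\beta$, and repeat. Maximality implies (10) for every piece. The player's new state is the piece containing its input.

Call the sequence of all states the *history*. It determines the transcript. By induction, the tables producing a given history form the product of the current sets $Y$. Under $\mathbb Q$, the players are therefore independent given the history.

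*Step 2: Few cells are fixed.* The quantity $\log(\mathbb Q(\alpha)/\mathbb Q(Y))$ is nonnegative and starts at zero. A message changes it by at most
$$\log\frac{\mathbb Q(Y)}{\mathbb Q(Y')}-|\beta|,$$
where $Y'$ is the remainder from which the new piece was removed.

Put $k=nB+2mT\log N+\log(20H)$. Within a message class, all inputs with $\mathbb Q(Y')<2^{-k}\mathbb Q(Y)$ lie in the first remainder that is this small. This event thus has conditional $\mathbb Q$-probability at most $2^{nB-k}$. By (7) and a union bound, it ever occurs with $\mathbb P$-probability at most $1/20$. Outside that event, each player has at most $\kappa:=s+mTk$ fixed cells.

*Step 3: The first premature exposure.* A fixed mark *exposes* its node, and a fixed pointer exposes its target. Ancestors of exposed nodes are also exposed. Treat the final list as an extra round, in which a player without cells exposes the named nodes and their ancestors.

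Suppose that round $r$ is the first after which some path node in a tree $j$, deeper than $t_j(r)$, is exposed. Let $i$ be a player responsible, and put $t=t_j(r-1)$.

- If $i$ is not an owner, set $\ell=t+1$.
- If $i$ is an owner, it owns tree $j$ and $t_j(r)=t+1$. The exposed node then has depth at least $t+2$. Choose $\ell\in\{t+1,t+2\}$ so that $i$ does not hold the pointer condition at depth $\ell$.

In both cases, $i$ exposes $\omega_j^\ell$. Let $J$ consist of the conditions that are held by $i$ or whose cells were fixed before round $r$. Before that round, no cell of a condition in tree $j$ at depth greater than $t$ was fixed. Hence $(J,j,\ell)$ is hidden from $i$.

Fix one such choice of $(r,i,J,j,\ell)$. Let $\mathcal L(X)$ be the set exposed by $i$ after round $r$, replaced by the empty set if $i$ has more than $\kappa$ fixed cells. Fix also $\omega$, the history before round $r$, and the input of $i$. These data determine $\mathcal L(X)$ and whether the rule above produces $J$. If it does, they also determine whether the conditions in $J$ hold.

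The remaining conditions concern unfixed cells of other players. By independence and (10), their conditional $\mathbb Q$-probability is at most $2^{3mT}$ times their unconditional probability. Summing over the fixed data, the $\mathbb P$-probability that the rule produces $J$ and $\omega_j^\ell\in\mathcal L(X)$ is at most
$$2^{3mT}\,\mathbb P_J\big(\omega_j^\ell\in\mathcal L(X)\big).$$

There are at most $(H+1)mT2^{3mT}$ choices of $(r,i,J,j,\ell)$. By Lemma 4, the total failure probability is at most
$$\frac1{20}+(H+1)\,mT\,2^{6mT}\sqrt{2\kappa N^{-1/3}}.$$
Under (9), this is at most $1/10$. ∎

Thus, a path advances by at most one node per round, and only when one of its owners is contacted.

### B. An Objective on the Trees

Give each non-root node a real coordinate $y_u$, and set $y_u=1$ at the roots. Define
$$\theta=\frac1{24M},\qquad \Lambda=2^{-13}M^{3/2},\qquad \mathcal Z=[-\theta,\theta]\cup\{1\},$$
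$$\varphi(t)=\int_0^t\operatorname{sign}(t'-1)\operatorname{dist}(t',\mathcal Z)\,dt',\qquad \chi(t)=(|t|-\theta)_+^2.$$
Both functions vanish on $[-\theta,\theta]$ and have $2$-Lipschitz derivatives. Also, $\varphi\ge-1/4$ and $\varphi+\chi\ge0$.

For a non-leaf $u$, let $\delta_u=(y_u-y_{u^+}-\theta)_+$. The players' functions are
$$O_{j,e}(y)=\Lambda\Big(\sum_{u:\ \text{pointer held by }(j,e)}\delta_u^2\Big)^{1/2},$$
$$V_e(y)=\sum_{u\text{ accepted by }e}\varphi(y_u)+\sum_{u\text{ not accepted by }e}\chi(y_u),$$
where the last two sums exclude the roots. Each $O_{j,e}$ is convex. Put $\mathcal H=\sum_{j,e}O_{j,e}+V_0+V_1$.

Assume the table is clean. Then $V_0+V_1=\sum_u\phi_u(y_u)$, where $\phi_u=2\varphi$ on the paths and $\phi_u\in\{\varphi+\chi,\,2\chi\}$ elsewhere. Set $c_u=1$ on the paths and $c_u=\theta$ elsewhere. Differentiation gives
$$|\phi_u'(t)|\ge\operatorname{dist}(t,\mathcal Z),\qquad (t-c_u)_+\le(\phi_u'(t))_+\le4(t-c_u)_+.\tag{11}$$

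Every $g\in\partial\mathcal H(y)$ has the form
$$g_u=\psi_u-\psi_{u^-}+\phi_u'(y_u).\tag{12}$$
Here $u^-$ is the node pointing to $u$, and its term is omitted if there is none. The multipliers satisfy:

- $\psi_u\ge0$, and $\psi_u=0$ at leaves.
- If $\psi_u>0$, then $y_u-y_{u^+}\ge\theta$.
- On the nodes of each owner, $\|\psi\|\le\Lambda$, and $\psi=\Lambda\delta/\|\delta\|$ if $\delta\ne0$ there.

We will test (12) against *monotone test vectors* $h$. These are obtained by applying one nondecreasing function, vanishing at $1$, to all path coordinates, and another nondecreasing function to all other coordinates. A pointer joins two path nodes or two off-path nodes, so $\psi_u(h_u-h_{u^+})\ge0$. Summation by parts gives, in each tree,
$$\langle g,h\rangle\ge\sum_u\phi_u'(y_u)h_u.\tag{13}$$

**Lemma 6 (Propagation Property).** Let the table be clean and $g\in\partial\mathcal H(y)$. If the restriction of $g$ to a tree has norm at most $\Lambda/(36M)$, then $y_u>1/3$ on the entire path in that tree.

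*Proof.* All vectors below are restricted to this tree.

*Step 1: A bound on windows.* Apply (13) with $h_u=(y_u-c_u)_+$. By (11), $\|h\|^2\le\langle g,h\rangle$, so $\|h\|\le\|g\|$. Define
$$\sigma_u=\operatorname{dist}(y_u,\mathcal Z),\qquad \xi_u=|g_u|+2(\phi_u'(y_u))_+.$$
Then $\|\xi\|\le9\|g\|$, and (11)–(12) give
$$\psi_u\ge\psi_{u^-}+\sigma_u-\xi_u.\tag{14}$$

Let $u^k$ be the node reached from $u$ by following $k$ pointers. Set
$$U_u=\sum_{k=1}^M\sigma_{u^k},\qquad W_u=\sum_{k=1}^M\xi_{u^k},$$
with terms beyond a leaf taken as zero. Each map $u\mapsto u^k$ is injective, so $\|W\|\le9M\|g\|\le\Lambda/4$. Summing (14) gives $U_u\le W_u+\psi_{u^M}$. Therefore
$$\|U\|\le\Lambda/4+\sqrt2\Lambda\le2\Lambda.\tag{15}$$

*Step 2: The downward differences are small.* Let $D$ be the larger of the two owners' norms $\|\delta\|$. We claim that $D\le1/(16\sqrt M)$.

Assume $D>0$ and consider an owner attaining it. Its multipliers have norm $\Lambda$. Call one of its nodes *heavy* if $\psi_u>2W_u$. The multipliers on its other nodes have norm at most $\Lambda/2$, so those on heavy nodes have norm at least $\Lambda/2$.

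For a heavy $u$, (14) gives $\psi_{u^k}>\psi_u/2$ whenever $k\le M$ and $u^k$ exists. None of these nodes is a leaf, so all $M$ exist. The values $y_{u^1},\dots,y_{u^M}$ decrease by at least $\theta$ at each step. Over any two steps, they decrease by at least $\lambda:=D\psi_u/(2\Lambda)$.

At most three of these values lie in $[-\theta,\theta]$. An interval of length $M\lambda/32$ contains at most $2(M/32+1)$ of them. Four such intervals, together with $[-\theta,\theta]$, cover all points within distance $M\lambda/32$ of $\mathcal Z$. Hence at most $M/4+11\le M/2$ values lie that close to $\mathcal Z$, and
$$U_u\ge\frac{M^2\lambda}{64}=\frac{M^2D\psi_u}{128\Lambda}.$$
Taking the norm over heavy nodes yields $\|U\|\ge M^2D/256$. With (15), this proves the claim.

*Step 3: A slow transition is impossible.* Suppose some path node has $y\le1/3$. Let $u$ be its deepest ancestor with $y_u\ge2/3$, which exists because the root has value one. Over at most $2M$ pointers, the value falls by at most
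$$2M\theta+2\sqrt M D\le\tfrac1{12}+\tfrac18<\tfrac13.$$
Thus $u^1,\dots,u^{2M}$ exist and have values in $(1/3,2/3)$. Each has $\sigma\ge1/4$. It follows that $U\ge M/4$ at $M$ different nodes. Then $\|U\|\ge M^{3/2}/4$, contradicting (15). ∎

### C. Embedding in Low Dimension

The objective above has one coordinate per node. We now compress it so that the dimension is only logarithmic in $N$. Set
$$\varrho=4\sqrt{mT},\qquad s=\lceil300\varrho^2/\theta^2\rceil,$$
and let $N$ satisfy (9). If
$$d\ge Cs^2T\log N,\tag{16}$$
there are unit vectors $v_u\in\mathbb R^d$, one per non-root node, whose pairwise inner products are at most $1/(20s)$ in absolute value. Normalized random sign vectors suffice, by Hoeffding's inequality and a union bound. Fix such vectors publicly and substitute $y_u=\langle v_u,x\rangle$.

By Gershgorin's theorem, the Gram matrix of any set of at most $10s$ of these vectors has eigenvalues in $[1/2,3/2]$. In particular,
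$$\|x\|\le7\varrho\quad\Longrightarrow\quad\#\{u:|\langle v_u,x\rangle|\ge\theta/2\}\le s,\tag{17}$$
since $s+1$ such nodes would give $(s+1)\theta^2/4\le\frac32\cdot49\varrho^2$.

A pointer with positive multiplier either starts at a root or touches a node counted in (17). On this ball, the coefficient vectors of all sub-gradients are therefore supported on at most $4s$ nodes. The Gram bound now has two consequences on the ball:

- Each $O_{j,e}$ is $2\Lambda$-Lipschitz in $x$, because the pointers of one owner share no endpoints.
- Each $V_e$ has a $3$-Lipschitz gradient in $x$, which vanishes at the origin.

For $n\ge4$ and $m\le n/4$, attach $\lfloor n/(4m)\rfloor$ clients to each owner and $\lfloor n/4\rfloor$ clients to each verifier. If a player has $k$ such clients, give each of them $n/k$ times the player's function.

For $n\in\{2,3\}$, take $m=1$ and redefine "accepted by $e$" to mean that the route from the root follows every pointer of owner $(1,e)$ that it meets. Then every table is clean. Attach one client to each owner, with function $n(O_{1,e}+V_e)$.

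In either case, any remaining clients receive the zero function and are attached to verifier $0$. Call the resulting functions $f_i^\circ$. They average to $\mathcal H$. On the ball of radius $7\varrho$, they are $24$-weakly convex and $G_0$-Lipschitz, where $G_0=16m\Lambda+168\varrho$. Extend them to $\mathbb R^d$ by
$$\tilde f_i(x)=\max\big\{f_i^\circ(x),\ f_i^\circ(0)+2G_0(\|x\|-3\varrho)\big\}+3G_0(\|x\|-\varrho)_+,$$
omitting the first entry of the maximum when $\|x\|>7\varrho$. Let $\tilde F$ be their average, and put
$$\epsilon_0=\frac{\sqrt m\,\Lambda}{360M}.$$

**Lemma 7 (Embedding Property).** Each $\tilde f_i$ is $5G_0$-Lipschitz and $24$-weakly convex. For a clean table:

1. $\tilde F(0)-\inf\tilde F\le mT$.
2. If $\operatorname{dist}(0,\partial\tilde F(x))\le\epsilon_0$, then $\|x\|\le\varrho$. Moreover, in at least $3m/4$ trees, every path node satisfies $y_u>1/3$.

*Proof.* The maximum equals its first entry for $\|x\|\le2\varrho$ and its second entry for $\|x\|\ge6\varrho$. It is $2G_0$-Lipschitz and locally $24$-weakly convex. Convexity is a local property, so the regularity claims follow.

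Outside the ball of radius $\varrho$, the function $\tilde F$ increases along rays and all its sub-gradients have norm at least $G_0>\epsilon_0$. Inside this ball, $\tilde F=\mathcal H\ge-mT/2$. Also, $\tilde F(0)\le m\Lambda\le mT/2$. This proves part 1 and the bound on $\|x\|$.

Take $\zeta\in\partial\tilde F(x)$ with $\|\zeta\|\le\epsilon_0$. Then
$$\zeta=\sum_ug_uv_u+\nu x,$$
where $g\in\partial\mathcal H(y)$, $\nu\ge0$, and $\nu=0$ unless $\|x\|=\varrho$.

Suppose $\|x\|=\varrho$. Let $\bar y_u$ be $y_u$ clipped to $[0,1]$ on path nodes, and zero elsewhere. Put $w=\sum_u\bar y_uv_u$, so that $\|w\|\le\sqrt{3mT/2}\le\varrho/3$. The vector $h=y-\bar y$ is a monotone test vector with $\phi_u'(y_u)h_u\ge0$. Thus (13) gives $\langle g,h\rangle\ge0$. Furthermore,
$$|\langle v_u,x-w\rangle-h_u|\le\frac{mT}{20s},\qquad \sum_u|g_u|\le2\sqrt s\,\|g\|.$$
It follows that
$$\tfrac43\varrho\|\zeta\|\ge\langle\zeta,x-w\rangle\ge\tfrac23\nu\varrho^2-\tfrac1{100}\varrho\|g\|.$$

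In all cases, therefore, $\|\nu x\|\le2\|\zeta\|+0.015\|g\|$. The Gram bound gives
$$\|g\|/\sqrt2\le3\|\zeta\|+0.015\|g\|,$$
and so $\|g\|\le5\epsilon_0=\sqrt m\Lambda/(72M)$. At most $m/4$ trees violate the hypothesis of Lemma 6, which proves part 2. ∎

### D. The Round Lower Bound

Lemma 7 says that a stationary point reveals most paths, while Lemma 5 limits how quickly they can be found. It remains to choose the scales.

**Theorem 2 (Lower Bound).** Let $n\ge2$, $\rho\Delta\le G^2$, $\epsilon\le c_0\rho\Delta/G$, and
$$d\ge C(G/\epsilon)^{17}\log(nB).$$
Every protocol that solves the problem uses
$$R=\Omega\left(\frac{\rho\Delta G}{\epsilon^3}\Big(1+\frac{\min\{\sqrt n,G/\epsilon\}}S\Big)\right)$$
rounds.

*Proof.* Take an integer $m$ with $1\le m\le\max\{1,n/4\}$ and $\sqrt m\le c_1G/(44\epsilon)$. The choice $m=1$ is allowed when $c_0\le c_1/44$. Set
$$M=\Big\lfloor\frac{c_1G}{\epsilon\sqrt m}\Big\rfloor,\qquad T=\Big\lfloor\frac{c_1M\rho\Delta}{\epsilon^2}\Big\rfloor.$$
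The assumptions give $M\ge44$ and $T\ge M^2$. They also give
$$T=O((G/\epsilon)^3),\qquad mT=O((G/\epsilon)^4),\qquad s=O((G/\epsilon)^5).$$
We can therefore choose $N$ so that (9) and (16) hold and (8) is at most $1/10$.

Define $f_i(x)=\alpha\tilde f_i(x/\beta)$, where $\alpha/\beta=\epsilon/\epsilon_0$ and $\alpha/\beta^2=\rho/24$. These losses are $\rho$-weakly convex. Since $\epsilon_0=\Theta(\sqrt{mM})$, their Lipschitz constant is at most
$$C\epsilon\big(\sqrt m\,M+\sqrt{T/M}\big).$$
For a clean table, the initial gap is at most $C\epsilon^2T/(\rho M)$. For small enough $c_1$, these bounds are at most $G$ and $\Delta$. Every clean table thus gives an admissible instance.

Suppose that
$$R\le\frac T{16}\max\{1,m/S\},\tag{18}$$
and fix the protocol's randomness. We have $t_j(R)\le R$ and $\sum_jt_j(R)\le RS$. Hence at most $m/8$ trees have $t_j(R)>T/2$.

Let $x$ be the output divided by $\beta$. If $\|x\|\le2\varrho$, let the server name all nodes with $\langle v_u,x\rangle>1/6$. Otherwise it names none. By (17), it names at most $s$ nodes.

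Suppose the table is clean and the output is $\epsilon$-stationary. By (1), there is a point $\hat x$ satisfying the hypothesis of Lemma 7(2), with
$$\|x-\hat x\|^2\le(\epsilon_0/48)^2\le mT/2304.$$
In particular, $\|x\|\le2\varrho$. At least $5m/8$ trees have both $t_j(R)\le T/2$ and all path coordinates of $\hat x$ above $1/3$. Together they contain at least $5mT/16$ path nodes deeper than their respective $t_j(R)$. If none of these nodes were named, the Gram bound would give
$$\frac32\|x-\hat x\|^2\ge\frac{5mT}{16\cdot36},$$
a contradiction.

By Lemma 5, the table is clean and the protocol succeeds with $\mathbb P$-probability at most $1/10$. Averaging over the protocol's randomness, some clean table has success probability at most $1/9$. A protocol that solves the problem must therefore violate (18).

Taking $m=1$ gives $R=\Omega(\rho\Delta G/\epsilon^3)$. Taking the largest allowed $m$ gives
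$$R=\Omega(mT/S)=\Omega\Big(\frac{\rho\Delta G}{\epsilon^3}\cdot\frac{\min\{\sqrt n,G/\epsilon\}}S\Big).$$
The larger of these bounds is at least half their sum. ∎

**Remark 1.** Theorem 1 uses messages of length polynomial in $d$ and $G/\epsilon$ when $\rho\Delta\le G^2$. Theorem 2 allows $\log(nB)$ to be a multiple of $d(\epsilon/G)^{17}$. The bounds therefore match within the same communication model, over this whole range of message lengths.

**Remark 2.** For $S=1$ and $n\ge G^2/\epsilon^2$, Theorem 2 gives $\Omega(\rho\Delta G^2/\epsilon^4)$. This matches the stochastic sub-gradient bound of [10]. In this regime, replacing a sub-gradient by a proximal point, or by any other $B$-bit summary of the local loss, cannot improve the worst-case order.

## VI. Conclusions

We determined the round complexity of federated learning with Lipschitz weakly convex losses, up to an absolute constant. More participation gives a linear speedup until $\min\{\sqrt n,G/\epsilon\}$ clients take part in each round. Beyond that point, the complexity remains $\Theta(\rho\Delta G\epsilon^{-3})$, even with unlimited local computation and very long messages. The lower bound requires high dimension and $\epsilon\le c_0\rho\Delta/G$. When $\rho\Delta>G^2$, it applies with $\Delta$ replaced by $G^2/\rho$. The dependence on larger gaps and the complexity in low dimension remain open.
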